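\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Assumption}{Assumption}[section]

\newcommand{\bu}{\mathbf{u}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hM}{\widehat{\mathbf{M}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf The minimax error of identifying partially observed linear switched systems from a single trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest error, uniform over all words, with which the Markov parameters of a quadratically stable Linear Switched System can be estimated from one randomly switched trajectory. The result holds up to logarithmic factors for every state dimension $n$ and trajectory length $N$. Let $\rho$ be the contraction rate and $p_*$ the probability of the rarest mode. Up to $N=(p_*\rho^2)^{-2n}$ the error is a power of $N$ that decays more slowly than $N^{-1/2}$. Beyond that point it is $\Lambda^{2n}/\sqrt N$, where $\Lambda$ solves an equation in theta functions and tends to $(1-p_*\rho)/(\sqrt{p_*}(1-\rho))$. The proof replaces a switched trajectory by the steady state of one time-invariant system of the same dimension. We also show that the factor $p_*^{-(2n+1)}$ in the Ho-Kalman bound of R\'acz, Petreczky and Dar\'oczy can be lowered to $p_*^{-n}$. No estimator improves on this exponential rate, or on their dependence on the smallest Hankel singular value.
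\end{abstract}

\section{Introduction}

We study how accurately a \emph{Linear Switched System (LSS)}
\begin{equation}\label{eq:sys}
\Sigma\ \begin{cases}
\bx(t+1)=A_{\bq(t)}\bx(t)+B_{\bq(t)}\bu(t)+\bw(t)\\
\by(t)=C\bx(t)+D\bu(t)+\bv(t)
\end{cases}
\end{equation}
can be learned from one sample $\mathcal S_N=\{(\by(t),\bu(t),\bq(t))\}_{t=0}^N$. The input $\bu$ and the output $\by$ are scalar, while the state $\bx(t)\in\mathbb R^n$ and the noises $\bw,\bv$ are hidden. The modes $\bq(t)\in Q=\{1,\dots,n_Q\}$ are i.i.d., the rarest one has probability $p_*$, and $\|A_q\|_2\le\rho<1$ for all $q$.

For $\rho<1/n_Q$, R\'acz, Petreczky and Dar\'oczy \cite{RPD} showed that the reduced basis Ho-Kalman algorithm recovers the system matrices with error
\begin{equation}\label{eq:RPD}
\mathrm{poly}(n)\,\sigma^{-2}\,p_*^{-(2n+1)}\,N^{-1/2},
\end{equation}
where $\sigma$ is the smallest singular value of the selected Hankel matrix. We ask how much of the constant in front of $N^{-1/2}$ is forced by the problem.

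\textbf{Contribution.} Our main result, Theorem \ref{thm:main}, concerns the largest error over \emph{all} Markov parameters. This loss involves no basis, no selection and no singular value. We prove that, up to powers of $\log N$, its minimax value is
\begin{equation}\label{eq:rate}
\cE(n,N)=\begin{cases}
N^{-\tau}, & N\le N_c(n),\\[2pt]
\Lambda\big(N^{-1/(4n)}\big)^{2n}\,N^{-1/2}, & N>N_c(n),
\end{cases}
\end{equation}
where
\[
\tau=\frac{\log(1/\rho)}{\log(1/(p_*\rho^2))}<\frac12,\qquad N_c(n)=(p_*\rho^2)^{-2n}.
\]
The function $\Lambda$ is defined in \eqref{eq:Lambda}. Its value is $p_*^{-1/2}$ at $N=N_c(n)$, and as $N\to\infty$ it tends to
\[
\Lambda_0=\frac{1-p_*\rho}{\sqrt{p_*}\,(1-\rho)} .
\]
We also treat the loss used in \cite{RPD}. By Proposition \ref{prop:HK}, the best possible form of \eqref{eq:RPD} is $\sigma^{-2}p_*^{-n}N^{-1/2}$, up to polynomial and logarithmic factors. All results hold for every $\rho<1$. When $\rho<1/n_Q$, the systems in our lower bounds satisfy all the assumptions of \cite{RPD}.

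\textbf{Motivation.} A stated purpose of the bound in \cite{RPD} is to certify the learned model under switching sequences other than the random ones it was trained on. The uniform error of the Markov parameters measures this directly, see \eqref{eq:gain}. Thus \eqref{eq:rate} gives the amount of data that such a certificate requires.

\textbf{Related work: finite-sample bounds.} Sarkar, Rakhlin and Dahleh \cite{SRD} learn LSSs of unknown order from independent trajectories. Their error weights each word by its probability, so rare switching sequences count little. Bounds in an $H_2$ norm for linear and bilinear systems are derived in \cite{PLLD}. See \cite{Sattar} for more on bilinear systems and \cite{WT} for switched nonlinear ones. Tsiamis and Pappas \cite{TP} proved lower bounds exponential in $n$ for poorly excited linear time-invariant (LTI) systems. Hiding a parameter behind one long word, as we do in Proposition \ref{prop:HK}, goes back to the combination locks of Moore \cite{Moore}. We know of no earlier matching bounds for the problem studied here.

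\textbf{Related work: extrapolation.} The first line of \eqref{eq:rate} is a power law of the kind familiar from Hadamard's three circles theorem and from analytic continuation with noisy data \cite{DT,GH}. For rational functions of bounded degree, Tur\'an's lemma gives linear bounds with exponential constants instead, see \cite{BY}. Formula \eqref{eq:rate} describes the passage between the two for noncommuting matrices. Bochi \cite{Bochi} bounded matrix products by comparing two Euclidean norms, see also \cite{Breuillard}. We make such a comparison without exponential loss by using Ameur's theorem on Hilbert couples \cite{Ameur}. We also borrow the star function of Baernstein \cite{Baernstein}, the circular slit map \cite{Nehari}, and the placement of poles along an equilibrium measure from the theory of Zolotarev problems \cite{Gonchar}.

In short, the new ingredients are \textbf{(1)} a \emph{reduction from switched to time-invariant systems} that preserves the dimension, \textbf{(2)} a \emph{sharp inequality} between the average and the worst-case size of Markov parameters, and \textbf{(3)} \emph{pairs of systems attaining it}. Section \ref{sec:setup} sets up the problem and Section \ref{sec:main} contains the results. Section \ref{sec:conc} concludes, and the deferred proofs are in Section \ref{sec:proofs} and the Appendix.

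\section{Problem setup}\label{sec:setup}

\textbf{Notation.} We write $Q^*$ for the set of words over $Q$, $\epsilon$ for the empty word, $|w|$ for the length of $w$, and $1^k$ for the letter $1$ repeated $k$ times. Random quantities are in boldface. Constants $c,K,N_0>0$ depend only on $n_Q$, $p_*$, $\rho$ and the bound $K_u$ below, and may change from line to line. The relation $X\lesssim Y$ means $X\le KY$. Throughout,
\[
a=p_*^{-1/2}>1,\qquad \kappa=\rho/a,\qquad\text{so that}\quad N_c(n)=\kappa^{-4n}.
\]

\textbf{Preliminaries on switched systems.}
\begin{Assumption}\label{ass}
We fix $n_Q\ge2$, $\rho\in(0,1)$ and $K_u\ge 1$, and require that
\begin{enumerate}[a)]
\item $\bq$ is i.i.d. with known probabilities $p_q>0$, labelled so that $p_1=p_*=\min_qp_q$;
\item $\bu$ and $(\bw,\bv)$ are i.i.d. and centered, $\mathbb E\bu(t)^2=1$, and $|\bu(t)|,\|\bw(t)\|_2,|\bv(t)|\le K_u$;
\item the processes $\bq$, $\bu$ and $(\bw,\bv)$ are independent;
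\item $\Sigma$ belongs to the class $\cC_n$ of $n$-dimensional LSSs with $\|A_q\|_2\le\rho$ and $\|B_q\|_2,\|C\|_2,|D|\le1$.
\end{enumerate}
\end{Assumption}

In the basis given by the common Lyapunov function, the stability condition of \cite{RPD} reads $\|A_q\|_2<\gamma/n_Q$ with $\gamma<1$. It thus corresponds to $\rho=\gamma/n_Q$. The other bounds in d) fix the scale. Unlike \cite{RPD}, we bound $\bw$ in the Euclidean norm and we do not assume minimality. Our lower bounds use minimal systems and the \emph{reference noise}: $\bw=0$, and $\bv(t)$ has density $\cos^2(\pi x/2)$ on $[-1,1]$.

The data come from the stationary solution of \eqref{eq:sys}, which satisfies $\|\bx(t)\|_2\le2K_u/(1-\rho)$. For $w=w_1\dots w_k$ put $A_w=A_{w_k}\cdots A_{w_1}$ and $p_w=p_{w_1}\cdots p_{w_k}$. The \emph{Markov parameters} are $M_\epsilon=D$ and $M_{qv}=CA_vB_q$ for $q\in Q$, $v\in Q^*$. The noise-free output is $\sum_wM_w\bz_w(t)$, where
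\begin{equation}\label{eq:orth}
\bz_w(t)=\bu(t-|w|)\,\mathbf 1\{\bq(t-|w|)\dots\bq(t-1)=w\},\qquad
\mathbb E[\bz_w(t)\bz_v(t)]=p_w\mathbf 1\{w=v\}.
\end{equation}
We use the two norms
\[
\|M\|_p=\Big(\sum_{w\in Q^*}p_wM_w^2\Big)^{1/2},\qquad \|M\|_\infty=\sup_{w\in Q^*}|M_w| .
\]
By \eqref{eq:orth}, the first is the root mean square output under the training distribution. The second governs arbitrary switching. If two systems in $\cC_n$ have $\|M-M'\|_\infty=\varepsilon>0$, then their noise-free outputs satisfy
\begin{equation}\label{eq:gain}
\varepsilon\le\sup_{q(\cdot),\ |u(\cdot)|\le1}|y(t)-y'(t)|\le\sum_{k\ge0}\min\{\varepsilon,2\rho^{k-1}\}\lesssim\varepsilon\log(e+1/\varepsilon).
\end{equation}
An \emph{estimator} is any measurable function of $\mathcal S_N$. It may depend on $n$, $\rho$ and the $p_q$.

\textbf{Reduced basis Ho-Kalman algorithm.} A \emph{selection} consists of words $\alpha_1,\dots,\alpha_n$ of length at most $n-1$ and nonempty words $\beta_1,\dots,\beta_n$ of length at most $n$. Let
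\[
H=(M_{\beta_j\alpha_i})_{i,j},\qquad H_q=(M_{\beta_jq\alpha_i})_{i,j},\qquad H'_q=(M_{q\alpha_i})_i,
\]
and let $\sigma_n(H)$ be the smallest singular value of $H$. If it is positive, then $\Sigma$ is minimal and isomorphic to the system with $\bar A_q=H^{-1}H_q$, $\bar B_q=H^{-1}H'_q$ and $\bar C=(M_{\beta_j})_j$. The algorithm analysed in \cite{RPD} evaluates these formulas at
\begin{equation}\label{eq:emp}
\hM^{\rm emp}_w=\frac1{(N-|w|)\,p_w}\sum_{t=|w|+1}^N\by(t)\bz_w(t).
\end{equation}
For any estimator of $\bar A_q,\bar B_q,\bar C$, we let $\mathbf{EstErr}$ denote the largest of the errors in Frobenius norm.

\textbf{The function $\Lambda$.} For $0<h<\kappa$ define
\[
\Theta_h(\zeta)=(1+\zeta)\prod_{j\ge1}(1+h^{2j}\zeta)(1+h^{2j}/\zeta),\qquad
\phi_h(\zeta)=\rho\,\frac{\Theta_h(\zeta/\kappa)}{\Theta_h(\kappa\zeta)} .
\]
We define $\Lambda(h)$ as the solution of
\begin{equation}\label{eq:Lambda}
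\phi_h(1/\Lambda)=1,\qquad 1<\Lambda<1/h .
\end{equation}
At the endpoints, $\phi_0(\zeta)=(\rho+a\zeta)/(1+\kappa\zeta)$ and $\phi_\kappa(\zeta)=a\zeta$. These give the limiting values $\Lambda_0$ and $a$.

The proofs use a description of $\Lambda$ in terms of the Green function of the disc $|z|<a$,
\[
G(z,\xi)=\log\left|\frac{a^2-\bar\xi z}{a(z-\xi)}\right|=\frac12\log\left(1+\frac{(a^2-|z|^2)(a^2-|\xi|^2)}{a^2|z-\xi|^2}\right).
\]
We write $G^\nu=\int G(\cdot,\xi)\dd\nu(\xi)$ and refer to \cite{Ransford} for basic potential theory. On the circle $|\xi|=\rho$, $G(z,\xi)$ is a decreasing function of $|z-\xi|$. Moreover, $G(1,\rho)=\log\Lambda_0$ and
\begin{equation}\label{eq:lip}
|G(x,\xi)-G(1,\xi)|\lesssim|x-1|\qquad\text{for }|\xi|=\rho,\quad \tfrac{1+\rho}2\le x\le a .
\end{equation}

\begin{lemma}\label{lem:pot}
Let $0<h<\kappa$. Then \eqref{eq:Lambda} has a unique solution. There are an arc $\Gamma=\{\rho e^{i\theta}:|\theta|\le\vartheta\}$ with $\vartheta<\pi$, and an atomless, conjugation invariant probability measure $\mu$ on $\Gamma$, such that $U=G^\mu$ is continuous on $|z|\le a$ and
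\[
U=\log(1/h)\ \text{ on }\Gamma,\qquad U(1)=\log\Lambda(h)\le\log\Lambda_0 .
\]
\end{lemma}
The proof is in Appendix \ref{app:pot}.

\section{Main result}\label{sec:main}

We first show that the data determine $M$ to accuracy about $N^{-1/2}$ in the norm $\|\cdot\|_p$, and no better. The two lemmas saying so use standard arguments and are proved in Section \ref{sec:proofs}.

\begin{lemma}\label{lem:est}
Under Assumption \ref{ass}, let $N\ge N_0$ and $\delta\in(0,1)$.
\begin{enumerate}[a)]
\item With probability at least $1-\delta$, every $w$ with $Np_w\ge1$ satisfies
\[|\hM^{\rm emp}_w-M_w|\lesssim\log^2(N/\delta)/\sqrt{Np_w}.\]
\item There is an estimator with values in $\cC_n$, not depending on $\delta$, whose Markov parameters satisfy $\|\hM-M\|_p\lesssim n\log(N/\delta)/\sqrt N$ with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:two}
Let $N\ge3$, and let $\Sigma,\Sigma'\in\cC_n$ be driven by the reference noise and satisfy $\|M-M'\|_p\le1/(4\sqrt N)$. Suppose that a parameter with values in a normed space differs by $r$ between $\Sigma$ and $\Sigma'$. Then every estimator of it has, under one of the two systems, error at least $r/2$ with probability at least $1/4$.
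\end{lemma}

It remains to find how large $\|M\|_\infty$ can be when $\|M\|_p$ is small and the dimension is bounded. For a single matrix this is a question about a scalar transfer function. We show that the general case reduces to that one, using the following result.

\begin{theorem}[Ameur \cite{Ameur}; see {\cite[Theorem 2.1 and \S2.6]{Ameur2}}]\label{thm:ameur}
Let $X$ and $Y$ be finite-dimensional real vector spaces, each carrying two inner product norms $|\cdot|_0$ and $|\cdot|_1$. Put
\[
\mathcal K_X(t,x)=\min_{x=x'+x''}\big(|x'|_0^2+t|x''|_1^2\big),
\]
and define $\mathcal K_Y$ likewise. If $\mathcal K_Y(t,y)\le\mathcal K_X(t,x)$ for all $t>0$, then $y=Tx$ for a linear map $T:X\to Y$ that is a contraction for both $|\cdot|_0$ and $|\cdot|_1$.
\end{theorem}

\begin{lemma}[Removing the switching]\label{lem:lti}
Let $\Sigma\in\cC_d$, let $\eta>\|M\|_p$ and let $w\ne\epsilon$. There is a $d$-dimensional LTI system $(A,b,g)$ with $\|A\|_2\le\rho$ whose transfer function $F(z)=g(zI-A)^{-1}b$ satisfies
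\[
F(1)\ge|M_w|,\qquad |F(z)|\le\frac1{|z|-\rho}\quad(|z|>\rho),\qquad |F(z)|\le\frac{a\eta}{|z|-a}\quad(|z|>a).
\]
\end{lemma}

\begin{proof}
The Gramian $P_0=\sum_{q,v}p_{qv}A_vB_qB_q^TA_v^T$ satisfies
\[
P_0=\sum_qp_q\big(B_qB_q^T+A_qP_0A_q^T\big),\qquad CP_0C^T\le\|M\|_p^2 .
\]
Hence $P=P_0+(\eta^2-\|M\|_p^2)I\succ0$ satisfies $A_qPA_q^T\preceq a^2P$, $B_qB_q^T\preceq a^2P$ and $CPC^T\le\eta^2$. After an orthogonal change of basis, $P$ is diagonal. On $Y=\mathbb R^d$ let $|x|_0=\|x\|_2$ and $|x|_1=\|P^{-1/2}x\|_2$. On $X=\mathbb R^d\times\mathbb R$ let
\[
|(x,s)|_0^2=\rho^2|x|_0^2+s^2,\qquad |(x,s)|_1^2=a^2|x|_1^2+a^2s^2 .
\]
The maps $(x,s)\mapsto A_qx$ and $(x,s)\mapsto sB_q$ are contractions for both norms, so they do not increase $\mathcal K(t,\cdot)$. All four norms are diagonal, so the minimum defining $\mathcal K$ splits over coordinates. Thus $\mathcal K_X(t,\cdot)$ and $\mathcal K_Y(t,\cdot)$ are weighted sums of squared coordinates.

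Write $w=w_1\dots w_k$, and let $x_1=B_{w_1}$ and $x_j=A_{w_j}x_{j-1}$, so that $M_w=Cx_k$. Collect the energy of this trajectory, coordinate by coordinate, in the vector
\[
\bar x[i]=\Big(\sum_{j=1}^kx_j[i]^2\Big)^{1/2},\qquad i=1,\dots,d .
\]
For every $t>0$ we obtain
\[
\mathcal K_Y(t,\bar x)=\sum_{j=1}^k\mathcal K_Y(t,x_j)\le\mathcal K_X(t,(0,1))+\sum_{j=1}^{k-1}\mathcal K_X(t,(x_j,0))\le\mathcal K_X(t,(\bar x,1)).
\]
Theorem \ref{thm:ameur} gives a map $T(x,s)=Ax+sb$ with $\bar x=A\bar x+b$ and
\[
\|A\|_2\le\rho,\qquad\|b\|_2\le1,\qquad\|P^{-1/2}AP^{1/2}\|_2\le a,\qquad\|P^{-1/2}b\|_2\le a .
\]
Let $g$ be the row vector with entries $|C[i]|$. Then $\|g\|_2\le1$, and $\|gP^{1/2}\|_2\le\eta$ because $P$ is diagonal. We have $F(1)=g\bar x\ge|Cx_k|$. The two bounds on $F$ follow by summing the Neumann series in the two norms.
\end{proof}

The next lemma solves the resulting scalar problem. Its proof is in Section \ref{sec:proofs}.

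\begin{lemma}\label{lem:rat}
Let $0<h<\kappa$ and let $U$ be as in Lemma \ref{lem:pot}. Let $F$ be a rational function with at most $d$ poles in $\mathbb C$, counted with multiplicity, all lying in $|z|<\rho$. If $|F|\le1$ on $|z|=\rho$ and $|F|\le h^d$ on $|z|=a$, then $|F(x)|\le h^de^{dU(x)}$ for $\rho<x<a$.
\end{lemma}

Taking $d=1$, $F(z)=ah/z$ and $x=1$ shows that $\Lambda(h)\ge a$. We can now compare the two norms.

\begin{lemma}[From random to arbitrary switching]\label{lem:ext}
For every $\Sigma\in\cC_d$ and $0<h<\kappa$,
\[
\|M\|_\infty\lesssim d\,\Lambda(h)^d\,\big(\|M\|_p+h^d\big).
\]
\end{lemma}

\begin{proof}
Since $|M_\epsilon|\le\|M\|_p$, we may fix $w\ne\epsilon$. Take $F$ from Lemma \ref{lem:lti} with $\eta=\|M\|_p+h^d$, and put $\varepsilon=(1-\rho)/(2d)$. The function $z\mapsto\varepsilon\rho h^d\eta^{-1}F((1+\varepsilon)z)$ has at most $d$ poles, all in $|z|<\rho$. Its modulus is at most $h^d/\eta\le1$ on $|z|=\rho$, and at most $\rho h^d$ on $|z|=a$. Lemma \ref{lem:rat} at $x=1/(1+\varepsilon)$ gives
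\[
|M_w|\le F(1)\le\frac{\eta}{\varepsilon\rho}\,e^{dU(x)} .
\]
By \eqref{eq:lip}, $dU(x)\le d\log\Lambda(h)+K$.
\end{proof}

The following lemma, also proved in Section \ref{sec:proofs}, shows that differences of two $n$-dimensional systems attain this inequality with $d=2n$, up to a power of $n$.

\begin{lemma}[Hard pairs]\label{lem:pair}
For every $n\ge1$ and $0<h<\kappa$ there are $\Sigma,\Sigma'\in\cC_n$ with
\[
\|M-M'\|_p\le h^{2n}/5,\qquad\|M-M'\|_\infty\gtrsim n^{-2}h^{2n}\Lambda(h)^{2n}.
\]
\end{lemma}

\begin{theorem}[Main result]\label{thm:main}
Under Assumption \ref{ass}, let $n\ge1$, $N\ge3$ and $\bar n=\min\{n,\log N\}$, and let $\cE$ be as in \eqref{eq:rate}.
\begin{enumerate}[a)]
\item For every estimator $\hM$ there is a minimal $\Sigma\in\cC_n$ such that, with the reference noise,
\[
\mathbb P\Big[\|\hM-M\|_\infty\ge c\,\bar n^{-2}\,\cE(n,N)\Big]\ge\tfrac14 .
\]
\item There is an estimator $\hM$ such that for every $\Sigma\in\cC_n$, every admissible noise and every $\delta\in(0,1)$,
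\[
\mathbb P\Big[\|\hM-M\|_\infty\le K\,\bar n^{2}\log^2(N/\delta)\,\cE(n,N)\Big]\ge1-\delta .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
a) It suffices to find a pair in $\cC_n$ with $\|M-M'\|_p\le1/(5\sqrt N)$ and $\|M-M'\|_\infty\gtrsim\bar n^{-2}\cE(n,N)$. Indeed, both norms are continuous on the convex body $\cC_n$, and the non-minimal systems form a proper algebraic subset. So we may perturb the pair to minimal systems in the interior of $\cC_n$ and apply Lemma \ref{lem:two}.

If $N>N_c(n)$, then $h=N^{-1/(4n)}<\kappa$ and $n\lesssim\bar n$, and Lemma \ref{lem:pair} provides the pair. If $N\le N_c(n)$, let $n'\in\{0,\dots,n-1\}$ be such that $\kappa^{-4n'}<N\le\kappa^{-4(n'+1)}$. Then $n'\lesssim\bar n$ and $a^{2(n'+1)}\ge N^{1/2-\tau}$. For $n'\ge1$, use Lemma \ref{lem:pair} in dimension $n'$ with $h=N^{-1/(4n')}$, and pad the matrices with zeros. Since $\Lambda(h)\ge a$, the separation is $\gtrsim\bar n^{-2}N^{-\tau}$. For $n'=0$ we have $N\le\kappa^{-4}$, and we take two systems that differ only in $D$, by $1/(5\sqrt N)$.

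b) For $N<N_0$ the zero estimator suffices, because $\|M\|_\infty\le1$ and $\cE\ge N^{-1/2}$. Let $N\ge N_0$.

If $N>N_c(n)$, take the estimator of Lemma \ref{lem:est} b). The family $(\hM-M)/2$ is generated by the system in $\cC_{2n}$ with matrices
\[
\begin{bmatrix}\widehat{\mathbf A}_q&0\\0&A_q\end{bmatrix},\qquad
\frac1{\sqrt2}\begin{bmatrix}\widehat{\mathbf B}_q\\B_q\end{bmatrix},\qquad
\frac1{\sqrt2}\begin{bmatrix}\widehat{\mathbf C}&-C\end{bmatrix},\qquad\frac{\widehat{\mathbf D}-D}2 .
\]
Lemma \ref{lem:ext} with $d=2n$ and $h=N^{-1/(4n)}$ gives $\|\hM-M\|_\infty\lesssim n^2\log(N/\delta)\,\cE(n,N)$, and $n\lesssim\bar n$.

If $N\le N_c(n)$, let $\ell$ be the largest integer with $\kappa^{2\ell}\ge1/N$. Use \eqref{eq:emp} for $|w|\le\ell$, and $0$ for longer words. For $|w|\le\ell$ we have $Np_w\ge\rho^{-2\ell}$, so by Lemma \ref{lem:est} a) the error is $\lesssim\rho^\ell\log^2(N/\delta)$. For $|w|>\ell$ the error is $|M_w|\le\rho^\ell$. Finally, $\rho^\ell\le N^{-\tau}/\rho$.
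\end{proof}

Lemmas \ref{lem:est} and \ref{lem:two} also determine the best form of \eqref{eq:RPD}. The proof is in Appendix \ref{app:HK}.

\begin{proposition}\label{prop:HK}
Under Assumption \ref{ass}, let $n\ge2$ and $0<\sigma\le1$, and put $\cE_{\rm HK}=\sigma^{-2}p_*^{-n}N^{-1/2}$.
\begin{enumerate}[a)]
\item For any selection with $\sigma_n(H)\ge\sigma$, if $\sqrt N\ge Kn\,\sigma^{-1}p_*^{-n}\log^2(N/\delta)$, then the algorithm of \cite{RPD} satisfies $\mathbf{EstErr}\lesssim n^2\log^2(N/\delta)\,\cE_{\rm HK}$ with probability at least $1-\delta$.
\item Let $\alpha_i=1^{i-1}$, $\beta_j=1^j$, $\sigma\le\rho^{n-1}/4$ and $\cE_{\rm HK}\le1$. For every estimator there is $\Sigma\in\cC_n$ with $\sigma_n(H)\ge\sigma$ such that, with the reference noise, $\mathbf{EstErr}\ge\frac{\sqrt{p_*}}{40}\,\cE_{\rm HK}$ with probability at least $1/4$.
\end{enumerate}
\end{proposition}

For the selection in b), the last column of $H$ always has norm $\lesssim\rho^{n-1}$. So b) covers all possible values of $\sigma$ up to a constant.

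\textbf{Discussion.} Taking $N=\lfloor N_c(n)\rfloor$ in Theorem \ref{thm:main} shows that a bound $\mathrm{poly}(n)N^{-\tau'}$ on the uniform error is impossible for any $\tau'>\tau$. For uniform switching and $\rho=\gamma/n_Q$, the exponent $\tau$ tends to $1/3$ as $\gamma\to1$, for any number of modes. At the edge of the stability range of \cite{RPD}, the error therefore decays like $N^{-1/3}$ until $N=n_Q^{6n}$. As $N\to\infty$ it approaches $((n_Q+1)^2/n_Q)^n/\sqrt N$.

Words of length at most $2n$ determine the system, and each can be estimated to accuracy about $p_*^{-n}/\sqrt N$. One might expect this to be the minimax error. Theorem \ref{thm:main} shows that for large $N$ the error is greater by the factor $((1-p_*\rho)/(1-\rho))^{2n}$, which is the cost of extrapolating to longer words. On the other hand, the singular value $\sigma$ plays no role in Theorem \ref{thm:main}. It is needed for recovering the matrices, but not for predicting the output.

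In the hard pairs, every mode except the rarest resets the state to zero. The rarest mode has its eigenvalues on the arc $\Gamma$. By Lemma \ref{lem:lti}, noncommuting modes cannot make the problem harder than this, beyond the logarithmic factors.

\textbf{Comparison with related results.} Relative to \cite{RPD}, Proposition \ref{prop:HK} lowers the factor $p_*^{-(4n+2)}$ in the sample complexity to $p_*^{-2n}$, and replaces $\rho<1/n_Q$ by $\rho<1$. It also shows that their algorithm is nearly optimal for their loss, in the worst case over selections. The guarantees in \cite{SRD,PLLD} are for averaged errors. Lemma \ref{lem:ext} converts any bound in $\|\cdot\|_p$ for a model in $\cC_n$ into a guarantee under arbitrary switching, and Lemma \ref{lem:pair} shows that the conversion is sharp. The exponential cost comes from switching: formally setting $p_*=1$ gives $\tau=1/2$ and $\Lambda_0=1$.

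\section{Conclusions and future work}\label{sec:conc}

We have found the minimax uniform error of the Markov parameters of a quadratically stable LSS for all $n$ and $N$, up to powers of $\log N$. We have also found the best dependence of the bound of \cite{RPD} on $p_*$ and $\sigma$. Our constants are not uniform as $\rho\to1$. The estimator used for $N>N_c(n)$ searches a net, and we do not claim that it is computationally efficient. Markovian switching remains open, because it leads to one Gramian per mode, while Lemma \ref{lem:lti} compares exactly two norms.

\section{Remaining proofs}\label{sec:proofs}

\textbf{Proof of Lemma \ref{lem:rat}.}

\textbf{Step 1: Moving the poles to the circle $|z|=\rho$.} We may assume $F\not\equiv0$. Let $\xi_1,\dots,\xi_d$ list the poles, padded with copies of $0$ if necessary. The function
\[
s_0=\log|F/h^d|-\sum_jG(\cdot,\xi_j)
\]
is the logarithm of the modulus of a function holomorphic on $|z|\le a$. It is nonpositive on $|z|=a$, and hence on the whole disc. Let $\nu$ be the sum of the harmonic measures of the disc $|z|<\rho$ at the points $\xi_j$. It has mass $d$ and a bounded density on $|z|=\rho$, so $G^\nu$ is continuous. By Poisson's formula, $G^\nu=\sum_jG(\cdot,\xi_j)$ on $\rho\le|z|\le a$. Put
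\[
s=\max\{s_0,\,-\max G^\nu\},\qquad f=s+G^\nu-dU .
\]
Then $s$ is continuous, subharmonic and nonpositive. On $\rho\le|z|\le a$ we have $f\ge\log|F/h^d|-dU$, so it suffices to show that $f(x)\le0$. We record two facts.
\begin{enumerate}[(i)]
\item $f\le0$ on $|z|=a$ and on $\Gamma$. On the former $f=s$, and on the latter $s+G^\nu\le d\log(1/h)=dU$.
\item The mean of $f$ over $|z|=r$ is nonpositive for $0\le r\le a$. Indeed, $G^\nu$ and $dU$ both have mean $d\log(a/\max\{r,\rho\})$.
\end{enumerate}

\textbf{Step 2: A subharmonic function.} Following the idea of \cite{Baernstein}, define
\[
W(re^{i\theta})=\int_{-\theta}^{\theta}f(re^{i\varphi})\dd\varphi,\qquad0<r\le a,\quad0\le\theta\le\pi .
\]
We claim that $W$ is subharmonic on $\Omega=\{|z|<a,\ \operatorname{Im}z>0\}\setminus\Gamma$. Use the conformal coordinates $(t,\theta)=(\log r,\theta)$, and view $\mu$ and $\nu$ as $2\pi$-periodic measures in $\theta$. In the sense of distributions,
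\[
\Delta f\ge2\pi\,\delta_{\log\rho}\otimes(d\cdot\mu-\nu).
\]
Let $\chi$ be a smooth probability density supported in $[-\varepsilon,\varepsilon]$. Let $f_\varepsilon$ be the convolution of $f$ with $\chi(t)\chi(\theta)$, and define $W_\varepsilon$ from $f_\varepsilon$ as above. Differentiating twice gives
\[
\Delta W_\varepsilon(t,\theta)=\int_{-\theta}^\theta\Delta f_\varepsilon(t,\varphi)\dd\varphi
\ge2\pi\chi(t-\log\rho)\Big(d\int_{-\theta}^\theta\mu*\chi-\int_{-\theta}^\theta\nu*\chi\Big).
\]
The right side vanishes if $|t-\log\rho|>\varepsilon$. It is nonnegative if $\vartheta+\varepsilon<\theta<\pi$, since the first integral is then $1$ and the second is at most $d$. For small $\varepsilon$, these two cases cover any given compact subset of $\Omega$. As $W_\varepsilon\to W$ locally uniformly, the claim follows.

\textbf{Step 3: The maximum principle.} We have $W=0$ for $\theta=0$. By (i), $W\le0$ on $|z|=a$ and on $\Gamma$. By (ii), $W\le0$ for $\theta=\pi$. Also $f(0)\le0$ by (ii), so $\limsup_{z\to0}W(z)\le0$. Hence $W\le0$ on $\Omega$, and
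\[
f(x)=\lim_{\theta\downarrow0}\frac{W(xe^{i\theta})}{2\theta}\le0 .
\]
\qed

\medskip
\textbf{Proof of Lemma \ref{lem:pair}.}

\textbf{Step 1: A rational function.} Put $d=2n-1$ and take $\mu$ from Lemma \ref{lem:pot}. Choose $0=\theta_0<\dots<\theta_{n-1}<\vartheta$ with $\mu\{\rho e^{i\theta}:0\le\theta\le\theta_j\}=j/d$, and let $\xi_{\pm j}=\rho e^{\pm i\theta_j}$. These $d$ distinct points cut the circle $|z|=\rho$ into $d$ arcs of $\mu$-measure $1/d$, which we call cells. Define
\[
R(z)=\prod_j\frac{a^2-\bar\xi_jz}{a(z-\xi_j)}=b_0+\sum_j\frac{r_j}{z-\xi_j}=\sum_{k\ge0}b_kz^{-k}\qquad(|z|>\rho).
\]
The $b_k$ are real, $|b_0|=\kappa^d$, and $b_k=\sum_jr_j\xi_j^{k-1}$ for $k\ge1$. Since $|R|=1$ on $|z|=a$, Parseval's identity gives
\begin{equation}\label{eq:pars}
\sum_{k\ge0}p_*^kb_k^2=1 .
\end{equation}

\textbf{Step 2: The residues.} Fix $j$. To each $\xi_i\ne\xi_j$ assign the first cell on a shortest path along the circle from $\xi_i$ to $\xi_j$. Every other point of this cell is closer to $\xi_j$ than $\xi_i$ is. So no cell is assigned twice, and $G(\xi_j,\xi_i)$ is at most $d$ times the $\mu$-integral of $G(\xi_j,\cdot)$ over the assigned cell. Summing over $i$ gives
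\begin{equation}\label{eq:res}
|r_j|=\frac{a^2-\rho^2}a\exp\sum_{i\ne j}G(\xi_j,\xi_i)\le a\,e^{dU(\xi_j)}=a\,h^{-d}.
\end{equation}

\textbf{Step 3: A large coefficient.} On each cell, bound $G(1,\cdot)$ by its value at an endpoint nearest to $\rho$. This uses $\xi_0=\rho$ at most twice and every other $\xi_j$ at most once. Therefore
\[
dU(1)\le G(1,\rho)+\sum_jG(1,\xi_j)=\log\Lambda_0+\log|R(1)| .
\]
As $\Lambda(h)\le\Lambda_0$, we get $|R(1)|\ge\Lambda(h)^{2n}/\Lambda_0^2$. Let $x=1+(a-1)/d$. By \eqref{eq:lip}, $|R(x)|\gtrsim|R(1)|$, and so
\begin{equation}\label{eq:big}
\sup_k|b_k|\ge(1-1/x)\,|R(x)|\gtrsim\Lambda(h)^{2n}/n .
\end{equation}

\textbf{Step 4: Realization.} Let $\varepsilon=h^{2n}/(5an)$. By \eqref{eq:res}, each residue $r=\varepsilon r_j$ of $\varepsilon R$ has $|r|\le1/n$. A pair of conjugate poles $\xi,\bar\xi$ contributes $2\operatorname{Re}(r\xi^{k-1})$ to $\varepsilon b_k$. We realize this sequence on $\mathbb R^2=\mathbb C$. The state matrix is multiplication by $\xi$, the input vector is $\sqrt{2|r|}\,r/|r|$, and the output map is $\sqrt{2|r|}\operatorname{Re}$. The real pole is realized on $\mathbb R$ in the same way, with $\sqrt{|r|}$ in place of $\sqrt{2|r|}$.

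Let $(A_1,B_1,C)$ be the direct sum of the realizations of $\lfloor n/2\rfloor$ of the pairs, and let $(A'_1,B'_1,-C')$ be the direct sum of the remaining realizations. Both have dimension at most $n$, and we pad them with zeros. Their state matrices have norm at most $\rho$, and their input and output vectors have norm at most $1$. Set $D=\varepsilon b_0$ and $D'=0$, and let the state and input matrices of all other modes be zero.

Then $\Sigma,\Sigma'\in\cC_n$. We have $M_{1^k}-M'_{1^k}=\varepsilon b_k$ for $k\ge0$, and all other Markov parameters vanish. By \eqref{eq:pars}, $\|M-M'\|_p=\varepsilon\le h^{2n}/5$, and \eqref{eq:big} gives the bound on $\|M-M'\|_\infty$. \qed

\medskip
\textbf{Proof of Lemma \ref{lem:est}.}
Let $L$ be the least integer with $\max\{\rho,1-p_*\}^L\le1/N$. Then $L\lesssim\log N$, and we take $N_0$ so large that $N\ge4(L+1)$. Expanding \eqref{eq:sys} over $L$ steps gives
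\[
\by(t)=\mathbf f_\Sigma(t)+\mathbf e(t)+\mathbf r(t),\qquad \mathbf f_\Sigma(t)=\sum_{|w|\le L}M_w\bz_w(t).
\]
Here $\mathbf r(t)$ is the contribution of $\bx(t-L)$, so $|\mathbf r(t)|\lesssim1/N$. The noise term $\mathbf e(t)$ has mean zero given $(\bu,\bq)$. Both $\mathbf e(t)$ and $\mathbf f_{\Sigma'}(t)$, for any $\Sigma'\in\cC_n$, are bounded by $K$. They depend only on the modes, inputs and noises at times $t-L,\dots,t$.

a) Words with $Np_w\ge1$ have length at most $L$, and there are at most $N(L+1)$ of them. For such a word, $(\mathbf f_\Sigma(t)+\mathbf e(t))\bz_w(t)$ is bounded by $K$, has mean $p_wM_w$ by \eqref{eq:orth}, and has variance $\lesssim p_w$. Split the times in \eqref{eq:emp} into residue classes modulo $L+1$. Each class contains $\gtrsim N/\log N$ of these variables, and they are i.i.d. within a class. Let $\lambda=\log(N/\delta)$. Bernstein's inequality and a union bound over classes and words give, with probability at least $1-\delta$,
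\[
|\hM^{\rm emp}_w-M_w|\lesssim\frac{\lambda}{\sqrt{Np_w}}+\frac{\lambda^2}{Np_w}\lesssim\frac{\lambda^2}{\sqrt{Np_w}} .
\]

b) Let $\mathcal N\subset\cC_n$ be a net that approximates all system matrices to within $1/N$ in operator norm. A volume argument allows $\log|\mathcal N|\lesssim n^2\log N$. By telescoping, some $\Sigma^\circ\in\mathcal N$ has $|M^\circ_w-M_w|\le(|w|+1)\rho^{|w|-2}/N$ for all $w$. Hence $\|M^\circ-M\|_p\lesssim1/N$.

Put $J=\lfloor N/(L+1)\rfloor$ and $t_j=j(L+1)$. Let $\widehat{\mathbf\Sigma}$ minimize $\sum_{j=1}^J(\by(t_j)-\mathbf f_{\Sigma'}(t_j))^2$ over $\Sigma'\in\mathcal N$. With $\mathbf g=\mathbf f_{\Sigma'}-\mathbf f_\Sigma$ and $\mathbf Z=\mathbf g^2-2\mathbf g\mathbf e$, we have
\[
(\by-\mathbf f_{\Sigma'})^2-(\by-\mathbf f_\Sigma)^2=\mathbf Z+O(1/N).
\]
The variables $\mathbf Z(t_j)$ are i.i.d. and bounded by $K$. Their mean is $m(\Sigma')=\sum_{|w|\le L}p_w(M'_w-M_w)^2$, and their variance is $\lesssim m(\Sigma')$. By Bernstein's inequality, with probability at least $1-\delta$, all $\Sigma'\in\mathcal N$ satisfy
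\[
\Big|\frac1J\sum_j\mathbf Z(t_j)-m(\Sigma')\Big|\le\frac{m(\Sigma')}2+\frac{K\log(2|\mathcal N|/\delta)}J .
\]
Comparing $\widehat{\mathbf\Sigma}$ with $\Sigma^\circ$ yields $m(\widehat{\mathbf\Sigma})\le3m(\Sigma^\circ)+Kn^2\log^2(N/\delta)/N$. Words longer than $L$ contribute $\lesssim N^{-2}$ to $\|\hM-M\|_p^2$. \qed

\medskip
\textbf{Proof of Lemma \ref{lem:two}.}
We use Le Cam's method \cite[Chapter 2]{Tsybakov}. The square root $\psi$ of the reference density has $\int(\psi')^2=\pi^2/4$. Hence $\int\psi(x)\psi(x-s)\dd x\ge1-\pi^2s^2/8$ for all $s$. Condition on the entire processes $\bu$ and $\bq$. The outputs are then independent, and their means under the two systems differ by $\mathbf s_t=\sum_w(M_w-M'_w)\bz_w(t)$. The Hellinger affinity of the two conditional laws is at least $1-\frac{\pi^2}8\sum_t\mathbf s_t^2$, so their total variation distance is at most $\frac\pi2(\sum_t\mathbf s_t^2)^{1/2}$.

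By Jensen's inequality and \eqref{eq:orth}, the two laws of $\mathcal S_N$ are at distance at most $\frac\pi2\sqrt{N+1}\,\|M-M'\|_p\le\frac12$. An estimate cannot be closer than $r/2$ to both values of the parameter. So the two error probabilities add up to at least $\frac12$. \qed

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:pot}}\label{app:pot}

The function $\phi=\phi_h$ is the classical map of an annulus onto a disc with a circular slit \cite{Nehari}. We verify this directly. Let $\mathcal A=\{h<|\zeta|<1\}$. The product formula gives
\[
\Theta_h(1/\zeta)=\Theta_h(h^2\zeta)=\Theta_h(\zeta)/\zeta .
\]
Hence $\overline{\Theta_h(\zeta/\kappa)}$ equals $\Theta_h(\kappa\zeta)/(\kappa\zeta)$ for $|\zeta|=1$, and it equals $\Theta_h(\kappa\zeta)$ for $|\zeta|=h$. So $|\phi|=a$ on the outer circle and $|\phi|=\rho$ on the inner circle. The zeros of $\Theta_h$ are the points $-h^{2j}$, $j\in\mathbb Z$. As $h<\kappa<1$, the function $\phi$ is holomorphic on $\overline{\mathcal A}$, with a single, simple zero at $-\kappa$. By the maximum principle, $|\phi|<a$ on $\mathcal A$.

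On the outer circle the factor $1+\zeta/\kappa$ winds once around $0$, and no other factor of $\phi$ winds. By the argument principle, the image of the inner circle then has winding number $0$ around $0$. It follows that every $z$ with $|z|<a$ and $|z|\ne\rho$ has exactly one preimage in $\mathcal A$.

If a point of $\mathcal A$ shared its image with another point of $\overline{\mathcal A}$, then by openness of $\phi$ a whole open set of values would have two preimages. So this does not happen. Also $\phi(\overline{\mathcal A})$ is compact and dense in the closed disc. Thus $\phi$ maps $\mathcal A$ conformally onto $\{|z|<a\}\setminus\Gamma$, where $\Gamma$ is the image of the inner circle. The set $\Gamma$ is connected and conjugation invariant, contains $\phi(h)=\rho$, and does not disconnect the disc. So it is an arc of the stated form. Finally, $\phi$ maps $[h,1]$ increasingly onto $[\rho,a]$, so \eqref{eq:Lambda} has a unique solution.

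Define $U$ on $|z|\le a$ by $U(\phi(\zeta))=\log(1/|\zeta|)$. It is continuous, conjugation invariant, harmonic off $\Gamma$ and zero on $|z|=a$. It attains its maximum $\log(1/h)$ on $\Gamma$, so it is superharmonic. By the Riesz decomposition, $U=G^\mu$ for a nonzero, conjugation invariant measure $\mu$ on $\Gamma$. This measure has no atoms because $U$ is bounded.

The mass of $\mu$ is the flux of $-U/(2\pi)$ through $|z|=1$. This equals the winding number around $0$ of the simple closed curve $\phi^{-1}(\{|z|=1\})$. Being positive, it equals $1$. Lastly, $U(1)=\log\Lambda(h)$ by \eqref{eq:Lambda}, and $U(1)\le G(1,\rho)=\log\Lambda_0$. \qed

\section{Proof of Proposition \ref{prop:HK}}\label{app:HK}

a) All words used by the algorithm have length at most $2n$, so $p_w\ge p_*^{2n}$. For large $K$, the condition on $N$ gives $N\ge N_0$ and $Np_w\ge1$. By Lemma \ref{lem:est} a), with probability at least $1-\delta$ all entries are estimated to accuracy $\varepsilon\lesssim p_*^{-n}\log^2(N/\delta)/\sqrt N$. The condition on $N$ also ensures $n\varepsilon\le\sigma/2$, so $\|\widehat{\mathbf H}^{-1}\|_2\le2/\sigma$. Since $|M_w|\le1$, we have $\|\bar A_q\|_2\le n/\sigma$. Now
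\[
\widehat{\mathbf A}_q-\bar A_q=\widehat{\mathbf H}^{-1}\big[(\widehat{\mathbf H}_q-H_q)-(\widehat{\mathbf H}-H)\bar A_q\big]
\]
has Frobenius norm at most $\frac2\sigma n\varepsilon(1+\frac n\sigma)\le4n^2\varepsilon/\sigma^2$. The same argument applies to $\bar B_q$, and the error in $\bar C$ is at most $\sqrt n\,\varepsilon$.

b) Let $e_1,\dots,e_n$ be the standard basis, $\lambda=\rho^{n-1}/2$ and $b=2\sigma/\lambda\le1$. For $\theta\in[0,1]$ define $\Sigma^\theta$ by
\begin{gather*}
A_1e_i=\rho e_{i+1}\quad(i\le n-2),\qquad A_1e_{n-1}=\tfrac\rho2(e_n+\theta e_1),\qquad A_1e_n=0,\\
B_1=be_1,\qquad B_2=e_n,\qquad C=e_n^T,
\end{gather*}
with all other matrices zero. The columns of $A_1$ are orthogonal and have norm at most $\rho$, so $\Sigma^\theta\in\cC_n$. The only Markov parameters that can be nonzero are $CB_2=1$ and
\[
CA_1^{j(n-1)}B_1=2\sigma(\lambda\theta)^{j-1},\qquad j\ge1 .
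\]
Thus $H=2\sigma(E+\lambda\theta e_ne_n^T)$, where $E$ is the antidiagonal permutation matrix, and $\sigma_n(H)\ge\sigma$.

The vector $\bar B_2$ lists the coordinates of $B_2$ in the basis $B_1,A_1B_1,\dots,A_1^{n-1}B_1$. Since
\[
e_n=\frac1{2\sigma}A_1^{n-1}B_1-\frac\theta b\,B_1,
\]
its first entry is $-\theta/b$. On the other hand, summing a geometric series with ratio at most $1/4$ gives
\[
\|M^\theta-M^0\|_p\le\tfrac2{\sqrt3}\,p_*^{n-1/2}\cdot2\sigma\lambda\theta\le5\sigma^2p_*^{n-1/2}\,\theta/b .
\]
Choose $\theta=b\sqrt{p_*}\,\cE_{\rm HK}/20\le1$. The right side then equals $1/(4\sqrt N)$, and $N\ge3$ because $\cE_{\rm HK}\le1$. Lemma \ref{lem:two}, applied to $\Sigma^0$ and $\Sigma^\theta$ with $r=\theta/b$, completes the proof. \qed

\section{Numerical example}

Consider two equally likely modes and $\rho=1/2$, the edge of the stability range of \cite{RPD}. Then $\tau=1/3$ and $N_c(n)=64^n$. Equation \eqref{eq:Lambda} becomes $\Theta_h(y)=2\Theta_h(y/8)$, with $\Lambda^2=8/y^2$. The table gives the constant in front of $N^{-1/2}$, with rounded bases.
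\[
\begin{array}{c|ccccc}
N&8^n&64^n&256^n&4096^n&\to\infty\\\hline
\sqrt N\,\cE(n,N)&1.41^n&2^n&2.51^n&3.57^n&4.5^n
\end{array}
\]
At $N=4096^n$, the two limiting laws $N^{-1/3}$ and $\Lambda_0^{2n}/\sqrt N$ would give $4^n$ and $4.5^n$. The minimax error is exponentially smaller than both, so it cannot be obtained by taking the better of the two.

\end{document}
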